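# When does fictitious play select among the completely mixed equilibria of a symmetric zero-sum game?

Claude

*Autonomous unpublished manuscript*

**Abstract** We study symmetric zero-sum games with a completely mixed equilibrium and no redundant strategy. We ask when all continuous-time fictitious play paths starting outside the equilibrium set converge to the same equilibrium. This is known to happen when the equilibrium set has codimension 2. We prove that, among games with a continuum of equilibria, it fails generically in every higher codimension. The games in which it holds under every admissible change of stakes form exactly three families. Whenever it holds, the selected equilibrium is the vector of cone volumes of a polytope, and discrete-time fictitious play with pure best responses converges to it as well. We also show that selection fails in the role game of a generic $m\times m$ zero-sum game with a completely mixed equilibrium, $m\ge3$. Finally, in codimension at least 3, and under a nondegeneracy condition, Berger's parallel property forces a game to be equivalent to a zero-sum game.

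*Journal of Economic Literature* classification numbers: C72, C73.

**Key words** Continuous-Time Fictitious Play, Equilibrium Selection, Zero-Sum Games, Role Games, Convex Polytopes.

## 1 Introduction

Fictitious play goes back to Brown (1951). Robinson (1951) showed that in zero-sum games it approaches the set of equilibria, and Hofbauer (1995) and Harris (1998) gave short proofs for the continuous-time process, henceforth CFP. If there are many equilibria, these theorems do not say which one is learned. The discrete process need not even converge to a point: Moon (2026) proves this for games in which one player has a full-dimensional set of optimal strategies, all completely mixed.

Berger (2001, 2012) found games in which the outcome is as definite as it can be. In the role game of a Matching Pennies game, and in symmetric $4\times4$ zero-sum games with a segment of completely mixed equilibria, a single point of the segment attracts every path that starts off the segment. Learning thus selects among equilibria with identical payoffs. Berger (2012) traces this to two hypotheses: the *parallel property*, and an equilibrium set of codimension 2. His argument needs all hyperplanes of indifference to share a common axis, and it gives no information in higher codimension.

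This paper treats arbitrary codimension. We assume throughout that there is a completely mixed equilibrium and that no strategy is redundant. For symmetric zero-sum games with a continuum of equilibria, we show that generically CFP selects an equilibrium if and only if the codimension is 2. We also determine, with no genericity assumption, the games that select under every admissible change of stakes. Apart from games with a unique equilibrium and games of codimension 2, there is exactly one more family, and it occurs in every even codimension. Selection here refers to all paths, as in Berger's results. We do not classify the games in which almost all paths have a common limit.

In higher codimension the paths can be very complicated. Van Strien (2011) showed that zero-sum CFP induces a piecewise linear Hamiltonian flow, which already in $3\times3$ bimatrix games can have both elliptic islands and chaotic orbits; see also Ostrovski and van Strien (2011). We therefore do not follow individual paths, but compute the selected equilibrium in two ways. Conservation of volume shows that it is given by the gradient of the volume of a polytope. A closed orbit, which we take from Haim-Kislev's (2019) formula for the symplectic capacity of a polytope, shows that it solves a linear system. The two answers agree robustly only if the volume, as a function of the positions of the facets, is a power of a quadratic form. The main step is to show how rarely this happens.

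Section 2 defines fictitious play and selection. Section 3 develops the geometric tools. Section 4 contains the main result and three examples. Section 5 treats role games and games with the parallel property, and Section 6 summarizes. The longer proofs are collected in the appendix.

## 2 Fictitious Play

### 2.1 Notation

A symmetric two-person game is given by an $n\times n$ payoff matrix $A=(a_{ij})$, $n\ge2$. We write $S_n$ for the simplex of mixed strategies, $e_i$ for its vertices, $\mathbf 1$ for the vector of ones, and $BR(x)\subset S_n$ for the set of best responses to $x$. A prime denotes transposition. An *equilibrium* is a point with $x\in BR(x)$.

**Definition 1** *A symmetric game is* proper *if it has a completely mixed equilibrium and every pure strategy is the unique best response to some mixed strategy.*

The game is zero-sum if $A=-A'$. Its rank is then an even number $2r$. If $x^*$ is a completely mixed equilibrium, then $Ax^*=0$. Any equilibrium $x$ satisfies $Ax\le0$ and $x^{*\prime}Ax=0$, hence $Ax=0$. So the equilibrium set of a proper zero-sum game is $S_n\cap\operatorname{Ker}A$. It has codimension $2r$. It is a point if $n=2r+1$ and a continuum if $n\ge 2r+2$.

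### 2.2 Continuous Fictitious Play and Selection

A *CFP path* is a locally Lipschitz curve $x:[1,\infty)\to S_n$ such that
$$\dot x(t)=\frac{b(t)-x(t)}{t},\qquad b(t)\in BR(x(t)),$$
for almost all $t$. These paths are time changes of the solutions of the single-population best response dynamics. A *discrete fictitious play process* is a sequence with $x(t+1)=(t\,x(t)+b(t))/(t+1)$ and $b(t)\in BR(x(t))$ for $t=1,2,\dots$.

**Definition 2** *A game* selects *the equilibrium $x^*$ if every CFP path starting outside the equilibrium set converges to $x^*$.*

We write $\Lambda(A)$ for the set of limits of those CFP paths that start outside the equilibrium set and converge. If $A$ selects, then $\Lambda(A)$ is a singleton.

### 2.3 Stakes

For $h\in\mathbb R^n$ with positive entries, let $A^h$ be the game with payoffs $a_{ij}/(h_ih_j)$. One may think of strategy $i$ as multiplying the amount at stake by $1/h_i$. This operation preserves the zero-sum property, the rank, the sign of every payoff, and the supports of the equilibria of a zero-sum game. We call $h$ *admissible* if $A^h$ is proper. For a proper zero-sum game the admissible vectors form an open set containing $\mathbf 1$.

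## 3 Convex Geometry

In this section $A$ is a proper symmetric zero-sum game of rank $2r$.

### 3.1 The Polytope of a Game

Let $\omega$ be the standard symplectic form on $\mathbb R^{2r}$. There are vectors $w_1,\dots,w_n$ spanning $\mathbb R^{2r}$ with $a_{ij}=\omega(w_i,w_j)$. Put
$$Wx=\sum_i x_iw_i,\qquad H(z)=\max_i\omega(w_i,z),\qquad K=\{z:H(z)\le1\}.$$
Then $(Ax)_i=\omega(w_i,Wx)$ and $\operatorname{Ker}W=\operatorname{Ker}A$. As $A$ is proper, $W(S_n)$ is a neighborhood of the origin, and $K$ is a bounded polytope with $n$ distinct facets $F_i=\{z\in K:\omega(w_i,z)=1\}$. Conversely, every polytope in $\mathbb R^{2r}$ with the origin in its interior comes from a proper game.

An *orbit* is a pair $(z_0,X)$, where $z_0\in\mathbb R^{2r}$ and $X:[0,\infty)\to\mathbb R^n$ is Lipschitz with $X(0)=0$, such that $z(s)=z_0+WX(s)$ satisfies
$$\dot X(s)\in S_n,\qquad \omega(W\dot X(s),z(s))=H(z(s))\tag{1}$$
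for almost all $s$. Its *frequency* is $\lim_{s\to\infty}X(s)/s$, if this limit exists.

The formulas $z_0=Wx(1)$ and $(1+s)\,x(1+s)=x(1)+X(s)$ turn CFP paths into orbits, and limits into frequencies. Orbits can be rescaled to $(\delta z_0,\delta X(\cdot/\delta))$ without changing their frequency, and for small $\delta>0$ the rescaled orbit comes from a CFP path. Hence $\Lambda(A)$ is the set of frequencies of orbits with $z_0\ne0$.

The function $H$ is constant along orbits. Indeed, for almost every $s$ the derivative of $H(z(s))$ equals $\omega(w_i,\dot z)$ for each best response $i$, and averaging with the weights $\dot X_i$ gives $\omega(\dot z,\dot z)=0$. So $z(s)$ is bounded and $Ax(t)=O(1/t)$. This is the classical convergence to the equilibrium set.

### 3.2 Cone Volumes

The pyramids with apex $0$ over the facets partition $K$. Their relative volumes form the vector
$$x^c_i=\frac{\operatorname{vol}\operatorname{conv}(0,F_i)}{\operatorname{vol}K},\qquad i=1,\dots,n.$$
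This is the normalized cone-volume measure of $K$; see Böröczky et al. (2013). It does not depend on the choice of the $w_i$.

**Lemma 1** *There is a probability measure on the set of orbits under which $z_0$ is uniformly distributed on $K$, the frequency exists almost surely, and its expectation is $x^c$. In particular, $x^c$ is a completely mixed equilibrium and lies in the convex hull of $\Lambda(A)$.*

*Proof* See appendix.

### 3.3 A Closed Orbit

For a linear order $\sigma$ of the pure strategies, let $L_\sigma$ be the matrix whose $(i,j)$ entry is $a_{ij}$ if $j$ precedes $i$, and zero otherwise. Thus $L_\sigma-L_\sigma'=A$. Let $\mu$ be the maximum of $x'L_\sigma x$ over all orders $\sigma$ and all equilibria $x$.

**Definition 3** *An equilibrium $x$ is* balanced *if $L_\sigma x-\lambda\mathbf 1\in\operatorname{Im}A$ for some order $\sigma$ and some $\lambda>0$.*

**Lemma 2** *We have $\mu>0$. For every maximizing pair $(\sigma,x)$ there is a periodic orbit with $H=\mu$ which, in each period, plays the pure strategies in the order $\sigma$, strategy $i$ for time $x_i$. In particular $x\in\Lambda(A)$. If $x$ is completely mixed, it is balanced.*

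*Proof* See appendix.

This lemma is due in substance to Haim-Kislev (2019), who builds on the dual action principle of Clarke (1979) and shows that $1/(2\mu)$ is the Ekeland–Hofer–Zehnder capacity of $K$. We include a short direct proof. Together the two lemmas give a finite test.

**Lemma 3** *If $\Lambda(A)$ is a singleton, then $\Lambda(A)=\{x^c\}$, every maximizing pair in Lemma 2 has $x=x^c$, and $x^c$ is balanced.*

So whenever $x^c$ is not balanced, there are two CFP paths outside the equilibrium set with different limits. The idea of comparing a shortest closed orbit with the volume is familiar from systolic geometry; see Álvarez Paiva and Balacheff (2014).

### 3.4 The Volume Polynomial

The polytope of $A^h$ is
$$K_h=\{z:\omega(w_i,z)\le h_i\text{ for all }i\}.$$
A change of stakes therefore moves the facets parallel to themselves. Let $V(h)=\operatorname{vol}K_h$. Adding an element of $\operatorname{Im}A$ to $h$ translates $K_h$, so $V$ is a function on
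$$E=\mathbb R^n/\operatorname{Im}A,\qquad k:=\dim E=n-2r.$$
The dual space of $E$ is $\operatorname{Ker}A$. We use the letter $h$ also for its class in $E$, and write $g_i$ for the class of $e_i$. A completely mixed equilibrium is a linear form on $E$ that is positive on every $g_i$. The slack variables $s_i=h_i-\omega(w_i,z)$ identify $K_h$ with
$$\Big\{s\in\mathbb R^n:\ s\ge0,\ \sum_is_ig_i=h\Big\}.\tag{2}$$

Suppose that $h$ has positive entries and lies on no hyperplane spanned by some of the $g_i$. Then $K_h$ is a simple polytope. Its vertices correspond to the bases $\{g_i:i\in B\}$ of $E$ whose open positive cones contain $h$, and the vertex belonging to $B$ has $s_i=0$ for $i\notin B$. The intersection of these open cones is the *chamber* of $h$. There are finitely many chambers, and the normal fan of $K_h$ is constant on each.

For a set $J$ of strategies let $F_J$ be the face of $K_h$ on which $s_j=0$ for all $j\in J$, and let $\partial_J=\prod_{j\in J}\partial_j$, where $\partial_j=\partial/\partial h_j$. We use the following standard facts (Timorin, 1999; Schneider, 2014, Section 5.1). On each chamber, $V$ is a homogeneous polynomial of degree $2r$. If $F_J$ is empty, then $\partial_JV=0$. Otherwise $\partial_JV$ is a constant positive multiple of the $(2r-|J|)$-dimensional volume of $F_J$. In particular, for admissible $h$ in a chamber,
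$$x_i^c(A^h)=\frac{h_i\,\partial_iV(h)}{2r\,V(h)}.\tag{3}$$

**Definition 4** *The equilibrium set is a* split segment *if $n=2r+2$ and its two endpoints have disjoint supports, each of size $r+1$.*

In this case (2) shows that $K$ is affinely a product of two $r$-dimensional simplices.

**Theorem 1** *Let $r\ge2$ and $k\ge2$. Suppose that on some chamber $V=c\,Q^r$, where $c$ is a constant and $Q$ is a nondegenerate quadratic form on $E$. Then the equilibrium set is a split segment.*

*Proof* See appendix.

For $r=1$ there is no such restriction, because the area of a polygon is always a quadratic form. This is what sets codimension 2 apart.

## 4 The Main Result

**Definition 5** *A proper symmetric zero-sum game of rank $2r$ is* evenly bipartite *if its strategies fall into two classes of size $r+1$, and $a_{ij}=0$ whenever $i$ and $j$ are in the same class.*

**Theorem 2** *Let $A$ be a proper symmetric zero-sum game of rank $2r$.*

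*(a) The game $A^h$ selects an equilibrium for every admissible $h$ if and only if $A$ has a unique equilibrium, or $r=1$, or $A$ is evenly bipartite.*

*(b) Suppose that $r\ge2$ and that the equilibrium set is neither a point nor a split segment. Then for almost every admissible $h$ the equilibrium $x^c(A^h)$ is not balanced, and $A^h$ has two CFP paths outside the equilibrium set that converge to different equilibria.*

*Proof* We begin with (b). By Lemma 3 it suffices to prove the first assertion. Suppose that $x^c(A^h)$ is balanced for a set of $h$ of positive measure. Passing to a subset of positive measure, we may fix the chamber and the order $\sigma$. Insert (3) in Definition 3 for the game $A^h$, and multiply the $i$-th coordinate by $h_i$. This gives
$$L_\sigma\nabla V(h)-\lambda(h)\,h\in\operatorname{Im}A,\qquad\lambda(h)>0,\tag{4}$$
where $L_\sigma$ is formed from $A$ and does not depend on $h$.

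Let $L:\operatorname{Ker}A\to E$ be the map induced by $L_\sigma$. It is symmetric with respect to the duality between these spaces, because $L_\sigma-L_\sigma'=A$. The gradient $\nabla V(h)$ lies in $\operatorname{Ker}A$, and (4) says that $L\nabla V(h)=\lambda(h)h$. The image of $L$ thus contains a set of positive measure, so $L$ is invertible. Hence
$$Q(h)=\langle L^{-1}h,h\rangle$$
is a nondegenerate quadratic form on $E$, and $\nabla V$ is proportional to $\nabla Q$ on a set of positive measure. By Euler's identity, $Q\,\nabla V=rV\,\nabla Q$ on that set. Both sides are polynomials, so the equation holds identically, and $V/Q^r$ is constant. This contradicts Theorem 1.

We turn to (a). Each of the three families is preserved by admissible changes of stakes. A unique equilibrium attracts all paths by Section 3.1. The other two families are shown to select in Sections 4.1 and 4.2.

Conversely, suppose that $A^h$ selects for every admissible $h$, that $r\ge2$, and that the equilibrium is not unique. By (b) the equilibrium set is a split segment. Call its endpoints $x_I,x_J$ and their supports $I,J$. By (2), for every positive $h$ the polytope $K_h$ is a product of two simplices. So every such $h$ is admissible, and $V(h)$ is a constant multiple of $(x_I'h)^r(x_J'h)^r$.

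Take $h_i=1$ on $I$ and $h_j=t$ on $J$. Then $x_I$ is an equilibrium of $A^h$, and (3) gives $x^c(A^h)=(x_I+x_J)/2$. By Lemma 3, $x^c(A^h)$ attains the maximum of Section 3.3 for $A^h$, so it does at least as well as $x_I$. As $t\to\infty$, all entries of $A^h$ outside $I\times I$ tend to zero. Writing $\mu_I=\max_\sigma x_I'L_\sigma x_I$, we obtain in the limit
$$\tfrac14\mu_I\ge\mu_I.$$
Reversing $\sigma$ changes the sign of $x_I'L_\sigma x_I$, so this quantity vanishes for every $\sigma$. Interchanging two strategies $i,j\in I$ that are consecutive in $\sigma$ changes it by $\pm2a_{ij}(x_I)_i(x_I)_j$. Hence $a_{ij}=0$ on $I\times I$. The same argument applies to $J$, and $A$ is evenly bipartite. □

Let $\mathcal G(n,r)$ be the set of proper symmetric zero-sum $n\times n$ games of rank $2r$. For $n\ge2r+1$ it is a nonempty open subset of the manifold of skew-symmetric matrices of rank $2r$.

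**Corollary 1** *Let $n\ge2r+2$. If $r=1$, every game in $\mathcal G(n,r)$ selects an equilibrium. If $r\ge2$, every game in an open and dense subset of $\mathcal G(n,r)$ of full measure has two CFP paths outside the equilibrium set with different limits.*

*Proof* Only $r\ge2$ needs an argument. The games for which $x^c$ is balanced form a semialgebraic subset of $\mathcal G(n,r)$, so it suffices to show that this subset has empty interior. Otherwise, by perturbing the $w_i$, we find an interior point $A$ in which any $2r$ columns are linearly independent. No equilibrium of $A$ has support of size $r+1\le2r$, so Theorem 2(b) applies. This is a contradiction, since $A^h$ lies in the subset for all $h$ near $\mathbf 1$. □

When selection does occur, it carries over to discrete time.

**Theorem 3** *If a proper symmetric zero-sum game selects an equilibrium, this equilibrium is $x^c$. Moreover, every discrete fictitious play process that does not stay in the equilibrium set forever converges to $x^c$. This includes every process with pure best responses, whatever the initial point and the tie-breaking rule.*

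*Proof* See appendix.

### 4.1 Example 1: Games of Rank Two

Let $r=1$, so that $K$ is a polygon. Number its sides cyclically in such a way that $a_{i+1,i}>0$. In the interior of side $i$ an orbit moves with velocity $w_i$. Near the corner between sides $i$ and $i+1$, the quantity $\omega(w_{i+1}-w_i,z)$ increases at rate $a_{i+1,i}$, whichever mixture of the two strategies is played. So every orbit with $H=1$ runs periodically around the polygon, and the game selects. This case is covered by Theorem 3 of Berger (2012).

The time spent on side $i$ is found from the linear relation among $w_{i-1},w_i,w_{i+1}$. It gives the selected equilibrium explicitly:
$$x_i^c\ \propto\ \frac{a_{i,i-1}+a_{i+1,i}-a_{i+1,i-1}}{a_{i,i-1}\,a_{i+1,i}}.$$

### 4.2 Example 2: Evenly Bipartite Games

Here
$$A=\begin{bmatrix}0&M\\-M'&0\end{bmatrix},$$
where $M$ is an $(r+1)\times(r+1)$ matrix of rank $r$, with $p'M=0$ and $Mq=0$ for completely mixed $p$ and $q$. The equilibria are $(\alpha p,(1-\alpha)q)$, $0\le\alpha\le1$.

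Write $t\,x(t)=(u(t),v(t))$ along a CFP path, and let $\beta(t)$ be the weight that $b(t)$ puts on the first class. Every best response earns the constant amount $H$ against $t\,x(t)$. Therefore
$$\frac{d}{dt}\,u'Mv=\dot u'Mv+u'M\dot v=H\beta-H(1-\beta).$$
The quantity $u'Mv$ is bounded, because it is a bilinear function of the bounded vectors $M'u$ and $Mv$. Outside the equilibrium set $H>0$, so the time average of $\beta$ tends to $1/2$. The game selects $(p/2,q/2)$.

For instance, let $C_n$ be the game in which strategy $i+1$ wins one unit against strategy $i$, with indices mod $n$, and all other pairs draw. For even $n\ge4$ it is evenly bipartite, and it selects the barycenter from a segment of codimension $n-2$. The case $n=4$ is the illustration in Berger (2012, Section 5).

### 4.3 Example 3: Failure on Sets of Positive Measure

The failure of selection need not be confined to a null set of paths. Let $r\ge2$ and $m=2r+1$, and consider $C_m$, whose polytope is a simplex. Put $\gamma_j=H(z)-\omega(w_j,z)$. While $i$ is played, $\gamma_{i+1}$ falls and $\gamma_{i-1}$ rises at unit rate, and the other gaps are constant. Record the list $(\gamma_{i+1},\dots,\gamma_{i+m-2})$ at the moment when $i$ takes over from $i-1$. If its entries are positive, the next list is its cyclic shift by one place.

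The list with equal entries gives a closed orbit on $\partial K$, whose return map is a shift by two places. Since $m-2$ is odd, the eigenvalues of this map on the level $H=1$ are the $(m-2)$-th roots of unity other than $1$, and they are simple. The return map preserves $\omega$, as does each passage through a facet. Simple eigenvalues of modulus one keep modulus one under small symplectic perturbations. Hence all nearby games have a closed orbit surrounded by an invariant open tube.

For $n>m$, add $n-m$ facets by cutting off small corners away from the closed orbit. We obtain a nonempty open subset of $\mathcal G(n,r)$ in which an open set of initial points leads to the unique equilibrium supported on the first $m$ strategies. But $x^c$ is completely mixed. By Lemma 1, paths with other limits start from a set of positive measure as well.

## 5 Role Games and the Parallel Property

### 5.1 Role Games

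Let $M=(m_{ij})$ be an $m\times m$ zero-sum bimatrix game, $m\ge2$, with a unique equilibrium $(p,q)$, which is completely mixed. Such games form an open set $\mathcal M_m$. The *role game* of $M$ is the symmetric zero-sum game whose strategies are the cells $(i,j)$, with payoffs
$$a_{(i,j),(k,l)}=\tfrac12(m_{il}-m_{kj}).$$
It is proper and has rank $2(m-1)$. Its equilibria are the distributions on cells with marginals $p$ and $q$. Its CFP paths describe the joint empirical distribution of play under two-player CFP in $M$.

For $m=2$ the role game selects an equilibrium (Berger, 2001). Role games are not generic in $\mathcal G(m^2,m-1)$, so larger $m$ requires its own argument.

**Theorem 4** *Let $m\ge3$. For every $M$ in an open and dense subset of $\mathcal M_m$ of full measure, there is a CFP path outside the equilibrium set, with periodic play, whose joint empirical distribution converges to a limit different from the product $p\otimes q$. The role game of $M$ does not select an equilibrium.*

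*Proof* Subtract the value from all entries of $M$, so that $p'M=0$ and $Mq=0$. In the role game, $z=(\xi,\eta)$ consists of the images of the two marginals, and $H(z)=H_1(\eta)+H_2(\xi)$. The best row depends only on $\eta$, and the best column only on $\xi$. By homogeneity, the volume of the part of $K$ in a cone is a fixed multiple of the integral of $e^{-H}$ over that cone. This integral factors, so $x^c$ is a product distribution. Being an equilibrium, it is $p\otimes q$. By Lemma 3, it now suffices to show that the closed orbit of Lemma 2 does not have frequency $p\otimes q$.

We impose the following condition. For every row $i_0$, and every set $D$ of cells outside row $i_0$ that is not a union of whole rows,
$$\sum_{(i,j)\in D}p_iq_j\,(m_{ij}-m_{i_0j})\ne0.\tag{5}$$
We also impose the corresponding condition for columns. For fixed $p$ and $q$, the differences between the other rows and row $i_0$ can be varied independently in $q^\perp$. So the left side of (5) is a nonzero linear function of these differences. The finitely many conditions therefore exclude a closed semialgebraic set with empty interior.

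Suppose that the closed orbit has frequency $p\otimes q$. It then visits all $m^2$ cells once per period, in some cyclic order, and stays in $(i,j)$ for time $p_iq_j$. Let $D$ be the set of cells between two successive cells of a row $i_0$. While $D$ is played, the largest cumulative row payoff increases by $\sum_Dp_iq_jm_{ij}$, and the cumulative payoff of row $i_0$ increases by $\sum_Dp_iq_jm_{i_0j}$. These amounts agree, because row $i_0$ is a best response at both ends. By (5), $D$ is a union of whole rows.

Every nonempty gap $D$ contains a row whose cells are consecutive. Indeed, take the row in $D$ that spans the shortest interval; a nonempty gap inside this interval would contain a row with a shorter span. If row $i_0$ has just one nonempty gap, its own cells are consecutive. In either case at least two rows occupy arcs of the cyclic order. Likewise, at least two columns do.

A row arc and a column arc share exactly one cell, which must be an endpoint of both. The two row arcs and the two column arcs are therefore joined end to end, and they fill the whole cycle. Counting cells gives $4m-4=m^2$, that is, $m=2$. □

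### 5.2 The Parallel Property

Berger's theorem is not restricted to zero-sum games. Call two pure strategies *neighbors* if the set on which both are best responses has codimension 1 in $S_n$. A symmetric game has the *parallel property* if
$$(e_i-e_j)'A(e_i-e_j)=0\quad\text{for all neighbors }i,j.\tag{6}$$
This is Definition 3 of Berger (2012), applied to the hyperplanes across which the best response changes. In codimension 2 it admits games that are not equivalent to zero-sum games. In higher codimension this can happen only in the presence of special ties. The reason is the following rigidity theorem, due to Dehn (1916) for $d=3$ and to Whiteley (1984) in general.

*Let $\ell_1,\dots,\ell_n$ be the vertices of a convex $d$-polytope in $\mathbb R^d$, $d\ge3$, all of whose two-dimensional faces are triangles. If vectors $v_1,\dots,v_n$ satisfy $\langle\ell_i-\ell_j,v_i-v_j\rangle=0$ for every edge, then they do so for all pairs $i,j$.*

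**Theorem 5** *Let $A$ be a proper symmetric game with the parallel property, whose set of completely mixed equilibria has codimension $d\ge3$. Suppose that no four pure strategies are simultaneously best responses on a set of codimension 2. Then $A$ becomes zero-sum after adding constants to its columns. In particular, $d$ is even, every CFP path converges to the equilibrium set, and Theorems 2 and 3 apply to the equivalent zero-sum game.*

*Proof* Adding constants to columns changes neither the best responses nor (6), so we may assume that all column sums vanish. The completely mixed equilibria are then the interior points of $S_n$ in $\operatorname{Ker}A$, and $A$ has rank $d$. Write $a_{ij}=\langle\ell_i,v_j\rangle$, where both families span $\mathbb R^d$. Since $\sum_i\ell_i=0$, the convex hull $P$ of the $\ell_i$ is a $d$-polytope.

The map $x\mapsto\sum_jx_jv_j$ sends $S_n$ onto a neighborhood of the origin, and the best response regions are the preimages of the normal cones of $P$. By properness the $\ell_i$ are distinct vertices of $P$. Neighbors correspond to edges, and the assumption on ties says that all two-dimensional faces are triangles. Condition (6) reads $\langle\ell_i-\ell_j,v_i-v_j\rangle=0$ on edges. By rigidity it holds for all pairs. Thus $a_{ij}+a_{ji}=a_{ii}+a_{jj}$, and the matrix $(a_{ij}-a_{jj})$ is skew-symmetric. □

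The assumption on ties cannot be dropped. The role game of Shapley's (1964) example has the parallel property and codimension 4, and it has paths that do not approach the equilibrium set. Its polytope $P$ is a product of two triangles, which has quadrilateral faces.

## 6 Summary

For proper symmetric zero-sum games with a continuum of equilibria, selection by CFP always occurs in codimension 2 and generically fails in every higher codimension. In higher codimension, only the evenly bipartite games select under all admissible stakes. A selected equilibrium is always the vector of cone volumes, and discrete-time fictitious play with pure best responses finds it too. Generic role games of completely mixed zero-sum games select only in the $2\times2$ case. For proper games without four-way ties in codimension 2, the parallel property yields nothing beyond zero-sum games once the codimension is at least 3. We have not treated games without a completely mixed equilibrium, nor selection among the Nash equilibria of asymmetric zero-sum games.

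## 7 Appendix

### 7.1 Proof of Lemma 1

Let $\mathcal X$ be the set of pairs $(z_0,X)$ with $z_0\in K$, where $X$ is Lipschitz, $X(0)=0$, and $\dot X\in S_n$ almost everywhere. It is compact and metrizable under locally uniform convergence. Put $z=z_0+WX$. For each $T$ the *defect*
$$D_T=\int_0^T\big(H(z)-\omega(W\dot X,z)\big)\,ds$$
is nonnegative. It is continuous on $\mathcal X$, since convergence in $\mathcal X$ implies weak convergence of $\dot X$ and uniform convergence of $z$ on $[0,T]$. The orbits in $\mathcal X$ are the pairs with $D_T=0$ for all $T$. On the closed subset where $z$ stays in $K$, the shift
$$(z_0,X)\mapsto\big(z(1),\,X(1+\cdot)-X(1)\big)$$
is a continuous map.

For small $\varepsilon>0$ put
$$H_\varepsilon(z)=\varepsilon\log\sum_ie^{\omega(w_i,z)/\varepsilon},\qquad b_i^\varepsilon(z)=e^{(\omega(w_i,z)-H_\varepsilon(z))/\varepsilon}.$$
Then $b^\varepsilon(z)\in S_n$ and $dH_\varepsilon=\omega(Wb^\varepsilon,\cdot)$. So $\dot z=Wb^\varepsilon(z)$ is a smooth Hamiltonian system. It preserves the uniform distribution on $K_\varepsilon=\{H_\varepsilon\le1\}$, and
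$$(1-\varepsilon\log n)K\subset K_\varepsilon\subset K.$$
Choose $z_0$ uniformly in $K_\varepsilon$ and let $\dot X=b^\varepsilon(z)$. This defines a shift-invariant probability measure $P_\varepsilon$ on $\mathcal X$. Under it $D_T\le T\varepsilon\log n$, because $H\le H_\varepsilon$ and $H_\varepsilon(z)-\omega(Wb^\varepsilon,z)$ is $\varepsilon$ times the entropy of $b^\varepsilon$. The expectation of $X(1)$ is the average of $b^\varepsilon$ over $K_\varepsilon$. It tends to $x^c$ as $\varepsilon\to0$, since $b^\varepsilon\to e_i$ in the interior of the pyramid over $F_i$.

Let $P$ be a weak limit point of $P_\varepsilon$ as $\varepsilon\to0$. It is shift-invariant and carried by orbits. Under $P$, the point $z_0$ is uniform on $K$ and $X(1)$ has expectation $x^c$. By Birkhoff's ergodic theorem the frequency exists almost surely and has expectation $x^c$. Since $z_0\ne0$ almost surely, the frequency belongs to $\Lambda(A)$ almost surely. □

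### 7.2 Proof of Lemma 2

Let $x$ be a completely mixed equilibrium, and choose $i,j$ with $a_{ij}\ne0$. Interchanging $i$ and $j$ in an order where they are consecutive changes $x'L_\sigma x$, and reversing the order changes its sign. Hence $\mu>0$.

A *schedule* is a finite word $i_1,\dots,i_N$ of pure strategies, with repetitions allowed, together with durations $\tau_l\ge0$ such that
$$\sum_l\tau_l=1,\qquad\sum_l\tau_lw_{i_l}=0.\tag{7}$$
Its value is $f=\sum_{j<l}\tau_j\tau_l\,a_{i_li_j}$. If a strategy occurs twice, transferring time from one occurrence to the other preserves (7). The value is affine in the amount transferred, because $a_{ii}=0$. So one occurrence can be removed without lowering $f$. It follows that no schedule has a value above $\mu$.

Take a maximizing pair $(\sigma,x)$ and regard it as a schedule. Insert a copy of every pure strategy, with duration zero, before each letter. The durations still maximize $f$ for this longer word. Put $y_l=\sum_{j<l}\tau_jw_{i_j}$. By (7),
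$$\frac{\partial f}{\partial\tau_l}=2\,\omega(w_{i_l},y_l).$$
The constraints are linear, so there are Lagrange multipliers $z_0\in\mathbb R^{2r}$ and $\lambda\in\mathbb R$ with
$$\omega(w_{i_l},z_0+y_l)\le\lambda,\qquad\text{with equality if }\tau_l>0.\tag{8}$$
Multiplying by $\tau_l$ and summing gives $\lambda=\mu$.

Consider the closed polygon with corners $z_0+y_l$. Because of the inserted letters, (8) gives $H\le\mu$ at every corner, and by convexity along the whole polygon. On a side with $\tau_l>0$, the function $\omega(w_{i_l},\cdot)$ is constantly equal to $\mu$. So $i_l$ is a best response on that side, and the polygon is a periodic orbit with $H=\mu$ and frequency $x$. If $x$ is completely mixed, then (8) gives $\omega(w_i,z_0)+(L_\sigma x)_i=\mu$ for every $i$, and $x$ is balanced. □

### 7.3 Proof of Theorem 1

Let $C$ be the chamber. Since $V>0$ on $C$, we have $c\ne0$. On $E$, the operator $\partial_i$ is the derivative in the direction $g_i\ne0$.

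**The case $k\ge3$.** We derive a contradiction. The form $Q$ is irreducible over $\mathbb C$, and each $\partial_iQ$ is a nonzero linear form. Let $S$ be a set of $m\le r$ strategies. Induction on $m$ gives
$$\partial_SQ^r=Q^{r-m}R_S,\qquad R_S\equiv\frac{r!}{(r-m)!}\prod_{i\in S}\partial_iQ\pmod Q,\tag{9}$$
where $R_S$ is homogeneous of degree $m$. By irreducibility, $R_S\ne0$. Hence
$$F_S\ne\emptyset\quad\text{whenever }|S|\le r.\tag{10}$$

We now look at the polytope near the boundary of the chamber. Choose a facet of the polyhedral cone $\overline C$. It lies in a facet of one of the simplicial cones that define $C$, say the cone of the basis $B$. Let $\varphi$ be a linear form that vanishes on this facet and is positive on $C$. Then $\varphi$ vanishes on $k-1$ of the basis vectors and is positive on the remaining one. Put
$$I=\{i:\varphi(g_i)>0\},\qquad J=\{j:\varphi(g_j)<0\}.$$
The remaining vectors $g_i$ span $\operatorname{Ker}\varphi$, so
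$$|I|+|J|\le n-(k-1)=2r+1.$$

For $h\in C$, every point of (2) satisfies $\sum_is_i\varphi(g_i)=\varphi(h)>0$. Thus $F_I$ is empty. By (10), $|I|\ge r+1$, and therefore $|J|\le r$. The face $F_J$ is nonempty, since it contains the vertex belonging to $B$.

On $F_J$ we have $0\le s_i\le\varphi(h)/\varphi(g_i)$ for $i\in I$, and all coordinates are bounded when $h$ is bounded. The linear space parallel to $F_J$ is
$$\Big\{s:\ s_j=0\text{ for }j\in J,\ \sum_is_ig_i=0\Big\}.$$
Its projection to the coordinates in $I$ is the whole hyperplane $\sum_{i\in I}s_i\varphi(g_i)=0$, because the $g_i$ with $i\notin I\cup J$ span $\operatorname{Ker}\varphi$. So $F_J$ has width $O(\varphi(h))$ in $|I|-1\ge r$ fixed independent directions. Its volume is therefore $O(\varphi(h)^r)$ as $h$ approaches the chosen facet of $\overline C$. Consequently $\varphi^r$ divides the polynomial $\partial_JV$.

By (9) and the irreducibility of $Q$, the polynomial $\varphi^r$ divides $R_J$, which has degree $|J|\le r$. Hence $|J|=r$, and $R_J$ is a nonzero multiple of $\varphi^r$. Using (9) once more, we find that for every $j\in J$,
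$$\text{every common complex zero of }Q\text{ and }\partial_jQ\text{ is a zero of }\varphi.\tag{11}$$

If $Q(g_j)=0$, then $g_j$ is such a common zero, contrary to $\varphi(g_j)<0$. So $Q(g_j)\ne0$. The hyperplane $\{\partial_jQ=0\}$ is the $Q$-orthogonal complement of $g_j$. The restriction of $Q$ to it is nondegenerate, and its dimension is $k-1\ge2$. Over $\mathbb C$ it is therefore spanned by zeros of $Q$, and by (11) it equals $\operatorname{Ker}\varphi$.

Thus all $g_j$ with $j\in J$ are multiples of one vector $g$, which is $Q$-orthogonal to $\operatorname{Ker}\varphi$ and has $Q(g)\ne0$. Write $h=ug+y$ with $u\in\mathbb R$ and $y\in\operatorname{Ker}\varphi$. Then $\partial_JV$ is a nonzero multiple of
$$\frac{\partial^r}{\partial u^r}\big(Q(g)\,u^2+Q(y)\big)^r.$$
This polynomial has a nonzero term of degree $0$ in $u$ if $r$ is even, and of degree $1$ if $r$ is odd. But it is divisible by $\varphi^r$, hence by $u^r$, and $r\ge2$. This is the contradiction.

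**The case $k=2$.** Now $n=2r+2$. By the Brunn–Minkowski inequality, $V^{1/(2r)}$ is concave on $C$. It is a multiple of $|Q|^{1/2}$, and a Euclidean norm is not concave on any open subset of the plane. So $Q$ is indefinite, and $Q=uv$ in suitable real coordinates on $E$.

Choose $h\in C$ parallel to none of the $g_i$. The line through $h$ divides the strategies into two sets $I$ and $J$, according to the side on which $g_i$ lies. By (2), both $F_I$ and $F_J$ are empty. Write
$$\partial_I=\sum_{a=0}^{|I|}c_a\,\partial_u^a\,\partial_v^{|I|-a}.$$
This nonzero operator annihilates $u^rv^r$. The terms with $a\le r$ and $|I|-a\le r$ produce linearly independent monomials, so their coefficients vanish. Hence $|I|\ge r+1$. The same holds for $J$, so $|I|=|J|=r+1$, and
$$\partial_I=c_0\,\partial_v^{r+1}+c_{r+1}\,\partial_u^{r+1}.$$

The operator $\partial_I$ is a product of $r+1\ge3$ real linear factors. If both coefficients were nonzero, the right side would have at most two such factors. So it is a pure power, and the $g_i$ with $i\in I$ are all parallel. The same is true for $J$.

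All $g_i$ lie in an open half-plane and span $E$, so the two groups span two different rays. The linear form that vanishes on one ray and is positive on the other is a nonnegative vector of $\operatorname{Ker}A$ with support $I$ or $J$. After normalization, these two vectors are the endpoints of the equilibrium set. □

### 7.4 Proof of Theorem 3

The selected equilibrium is $x^c$ by Lemma 3. Let $\Omega\subset\mathcal X$ be the compact, shift-invariant set of orbits with $H=1$. Then $X(T)/T\to x^c$ at every point of $\Omega$.

This convergence is uniform. Otherwise there are $\varepsilon>0$, integers $T_j\to\infty$, and orbits in $\Omega$ with $|X_j(T_j)/T_j-x^c|\ge\varepsilon$. The uniform distributions on their first $T_j$ shifts have a weak limit point. It is shift-invariant, and under it the expectation of $X(1)$ differs from $x^c$. But by invariance this expectation equals that of $X(T)/T$ for every integer $T$, which tends to $x^c$ by dominated convergence.

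Now take a discrete process. Put $Y(t)=t\,x(t)$ at integer times, interpolate linearly, and let $z=WY$ and $\eta(t)=H(z(t))$. For an integer $m$ and $t\in[m,m+1]$,
$$\eta(m)=\omega(Wb(m),z(t))\le\eta(t)\le\eta(m+1).\tag{12}$$
The last inequality follows from the first one at $t=m+1$ and the convexity of $H$. So $\eta$ is nondecreasing along the integers, and it is positive once the process has left the equilibrium set. The increments $\delta_m=\eta(m+1)-\eta(m)$ are bounded, and they tend to zero if $\eta$ is bounded. Whether or not $\eta$ is bounded,
$$\sup_{m\ge t-1}\delta_m\big/\eta(t)\longrightarrow0.\tag{13}$$

For large $t$ consider the element of $\mathcal X$ given by
$$z_0=\frac{z(t)}{\eta(t)},\qquad X(s)=\frac{Y(t+s\,\eta(t))-Y(t)}{\eta(t)}.$$
By (12) and (13), each defect $D_T$ tends to zero as $t\to\infty$. So all limit points of these elements lie in $\Omega$.

Fix $\varepsilon>0$ and choose $T$ with $|X(T)/T-x^c|<\varepsilon$ on $\Omega$. Starting from a time $t_0$ with $\eta(t_0)>0$, define $t_{j+1}=t_j+T\eta(t_j)$. Then $t_j\to\infty$, and for large $j$,
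$$\left|\frac{Y(t_{j+1})-Y(t_j)}{t_{j+1}-t_j}-x^c\right|<2\varepsilon.$$
Since $H$ is constant along the limiting orbits, we also have $\eta(t_{j+1})/\eta(t_j)\to1$. Hence $\eta(t_{j+1})-\eta(t_j)=o(t_{j+1}-t_j)$. This gives $\eta(t_j)=o(t_j)$ and $t_{j+1}/t_j\to1$. Summing over the blocks yields $\limsup_{t\to\infty}|x(t)-x^c|\le2\varepsilon$, and $\varepsilon$ was arbitrary.

Finally, every $w_i$ is nonzero. With pure best responses, $z(1)$ and $z(2)$ therefore cannot both vanish, so the process leaves the equilibrium set. □
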